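# The Role of the Outcomes in Learning Sufficient Statistics for Fixed Effect Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Arkhangelsky and Imbens remove unobserved cluster-level confounding by adjusting for a known sufficient statistic of the within-cluster distribution of covariates and treatments. We find the cost of not knowing that statistic. We assume unconfoundedness within clusters, overlap, bounded but otherwise unrestricted outcomes, and within-cluster densities with $s$ derivatives in $K$ covariates. Suppose there are $n$ clusters of $m\ge2$ units, the unknown statistic is smooth and has fixed dimension, and $s>K/2$. Then the minimax error for an overlap-weighted average effect is of order $n^{-1/2}+(nm^2)^{-(2s+K)/(4s+4K)}$. For $s\ge K$ we also obtain the exact dependence on the effective dimension of the heterogeneity. The optimal estimator learns what to adjust for from the outcomes. Estimators that weight the outcomes by any function of the covariates and treatments have worst-case error at least of order $n^{-1/2}+(nm^2)^{-s/(2s+K)}$, a rate that is available with no sufficient statistic at all. For $s>2K$ we find the cluster size that is necessary and sufficient for root-$n$ estimation of the population average effect.

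**Keywords:** fixed effects, clustering, treatment effects, sufficient statistics, minimax rates, design-based inference.

## 1 Introduction

Consider an observational study with many small clusters, where an unobserved cluster characteristic affects both treatment and outcomes. Building on Mundlak [1978] and Altonji and Matzkin [2005], Arkhangelsky and Imbens [2018] show that additive fixed effects are not needed in this setting. Suppose the within-cluster distribution of covariates and treatments, which we call the *design*, belongs to an exponential family. Then it is enough to adjust for the cluster average of the sufficient statistic. No model for the outcomes is required.

The statistic must be known, and the authors close by asking two questions. Can it be learned from the data? And how do its dimension, the cluster size and the estimation rate trade off? A later version of their paper suggests selecting it with a penalized regression that uses only covariates and treatments, and leaves the analysis open (Arkhangelsky and Imbens [2019, Section 2.4]). Keeping the outcomes out of this step is deliberate, and follows the design-based tradition (Rubin [2008]).

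We answer both questions in terms of worst-case error for the treatment effect, maintaining unconfoundedness within clusters, overlap and bounded outcomes. The main target is an overlap-weighted average effect that is identified with two units per cluster. There are $n$ clusters of $m$ units and $K$ continuous covariates, and the design has $s$ derivatives. For $s>K/2$ and an unknown smooth statistic of fixed dimension, the exact orders are as follows.

| Estimators allowed | Minimax error, $m$ fixed | Smallest $m$ giving error $n^{-1/2}$ |
|---|---|---|
| All | $n^{-(2s+K)/(4s+4K)}$ | $n^{K/(4s+2K)}$ |
| Linear in the outcomes, with weights built from covariates and treatments | $n^{-s/(2s+K)}$ | $n^{K/(4s)}$ |

The second row can be attained without assuming that a sufficient statistic exists. Design-based weighting therefore gains nothing in rate from an unknown statistic, even a one-dimensional one, however it tries to learn it. The first row is the second with $s$ replaced by $s+K/2$. Knowing that a statistic exists is thus worth exactly $K/2$ derivatives. Although the assumption restricts only the design, the gain can be obtained only by using the outcomes to choose the adjustment.

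For $s\ge K$ we give the rate jointly in $n$, $m$ and an effective dimension $r$ of the heterogeneity, with no logarithmic factors. For $s\le K/2$, with fixed dimension and cluster size, we give it up to a logarithmic factor. For $s>2K$ we extend the cluster size threshold to the population average effect.

Recent work develops balancing weights for the approach of Arkhangelsky and Imbens (Ben-Michael et al. [2026]) and applies neural networks to cluster-level confounding (Fu et al. [2026], Suk and Li [2026]). We know of no published optimal rate for an unknown statistic. Our tools have several sources:

- The benchmark estimator behind the second row adapts the second-order estimators of Bickel and Ritov [1988] and Robins et al. [2008] to pairs within clusters, in the spirit of Honoré and Kyriazidou [2000]. Its rate is what that theory suggests.
- Estimating a covariance from within-cluster cross products is standard for sparse functional data (Yao et al. [2005]).
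- Outcomes are known to help in selecting observed controls (Belloni et al. [2014]). Weak factors are known to complicate inference in linear panels (Armstrong et al. [2022]).
- Our lower bounds use mixtures, as in Robins et al. [2009], and an information comparison due to Abbe and Boix-Adserà [2020] and Polyanskiy and Wu [2020].

The new elements are the adjustment learned from the outcomes, the construction showing that it is optimal, and the separation from design-based weighting.

## 2 Known versus Unknown Sufficient Statistics

This section describes the model and the estimand.

### 2.1 The Set Up

Unit $i$ has covariates $X_i\in[0,1]^K$, a treatment $W_i\in\{0,1\}$ and potential outcomes $Y_i(0),Y_i(1)$. We observe $X_i$, $W_i$, $Y_i=Y_i(W_i)$ and the cluster label $C_i$.

**Assumption 2.1.** (Clustered sampling) *There are $n\ge2$ independent and identically distributed clusters. Cluster $c$ has an unobserved characteristic $U_c$, with values in an arbitrary space. Given $U_c$, its $m\ge2$ units are independent and identically distributed.*

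**Assumption 2.2.** (Unconfoundedness and bounded outcomes) *$W\perp\!\!\!\perp(Y(0),Y(1))\mid X,U$, and $|Y(w)|\le1$.*

Let $f_w(x,u)$ be the joint density of $(X,W)$ at $(x,w)$ given $U=u$. Fix $s>0$ and put

$$\alpha:=s/K,\qquad M:=nm^2 .$$

Up to a constant factor, $M$ is the number of within-cluster pairs.

Let $\phi=(\phi_1,\phi_2,\dots)$ be an orthonormal boundary-adapted wavelet basis of $L^2([0,1]^K)$, of regularity greater than $s$ and ordered by resolution (Cohen et al. [1993]). We identify functions with their coefficient sequences. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the $L^2$ inner product and norm. We use two standard properties of the basis. First, $\|g\|_s^2:=\sum_jj^{2\alpha}\langle g,\phi_j\rangle^2$ is equivalent to the squared Sobolev norm of order $s$. Second,

$$\sup_x\sum_{j\le J}\phi_j(x)^2\le CJ. \tag{2.1}$$

Throughout, $L$ is a fixed constant that is large enough in terms of $s$ and $K$.

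**Assumption 2.3.** (Smooth design with overlap) *For all $w$ and $u$, $1/L\le f_w(\cdot,u)\le L$ and $\|f_w(\cdot,u)\|_s\le L$.*

The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $(s,K,L)$ and the basis, unless we say otherwise.

### 2.2 The Dimension of the Heterogeneity

The next assumption is a smooth version of Assumption 3.4 of Arkhangelsky and Imbens [2018], except that the statistic is unknown.

**Assumption 2.4.** (Unknown exponential family) *For unknown $h$ and $S=(S_1,\dots,S_d)$,*

$$f_w(x,u)=h(x,w)\exp\{\eta(u)^\top S(x,w)+\eta_0(u)\},$$

*where $|\eta_k|\le L$ for $0\le k\le d$. The functions $h(\cdot,w)$ and $S_k(\cdot,w)$ are bounded by $L$ in both $\|\cdot\|_s$ and the supremum norm.*

Our estimator uses only the following consequence.

**Assumption 2.5.** (Effective dimension $r$) *For each $w$ there are unknown $A_k$ and $g_k$ such that*

$$f_w(\cdot,U)=\sum_{k\ge1}A_k(U)g_k,\qquad \mathbb E A_k^2\le1,\qquad \sum_k\|g_k\|_s\le L\sqrt r .$$

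Let $\mathcal P(\infty)$ be the class of populations satisfying Assumptions 2.1–2.3. Let $\mathcal E(d)$, for $d\ge1$, be the subclass satisfying Assumption 2.4. Let $\mathcal P(r)$, for $1\le r<\infty$, be the subclass satisfying Assumption 2.5.

**Lemma 1.** (Effective dimension) *(i) A population in $\mathcal P(\infty)$ belongs to $\mathcal P(r)$ if, for each $w$, the functions $f_w(\cdot,u)$ span a space of dimension at most $r$. (ii) $\mathcal E(d)\subset\mathcal P(r)$ for a finite $r$ that does not depend on $n$ or $m$.*

The proof is in Appendix A.1.

COMMENT 1: Part (i) covers $r$ unknown types of design, as in the grouped models of Bonhomme and Manresa [2015]. Neither assumption limits the dimension of $U$. Clusters with the same design may have unrelated outcome functions. □

### 2.3 A Representation of the Estimand

Let $\tau(x,u):=\mathbb E[Y(1)-Y(0)\mid X=x,U=u]$. With $m$ fixed, the population average effect $\tau^{\rm pop}:=\mathbb E[Y(1)-Y(0)]$ is in general not identified. Like Arkhangelsky and Imbens, we therefore focus on a weighted average. Ours is defined without reference to $S$:

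$$\tau^*:=\frac{\mathbb E\int f_0(x,U)f_1(x,U)\,\tau(x,U)\,dx}{\mathbb E\int f_0(x,U)f_1(x,U)\,dx}. \tag{2.2}$$

This is the average effect over pairs of units that share a cluster and a covariate value but differ in treatment. If the effect is constant, $\tau^*$ equals it. Without covariates, $\tau^*$ is the limit of the fixed effect estimator.

For a bounded unit-level variable $Z$, define

$$q_Z(x,u):=\mathbb E[Z\mid X=x,U=u]\,(f_0+f_1)(x,u),\qquad \theta(Z,w):=\mathbb E\langle q_Z(\cdot,U),f_w(\cdot,U)\rangle .$$

Put $\theta_1:=\theta(WY,0)$, $\theta_2:=\theta((1-W)Y,1)$ and $\theta_3:=\theta(W,0)$. Assumptions 2.2 and 2.3 give

$$\tau^*=(\theta_1-\theta_2)/\theta_3,\qquad \theta_3\ge 1/(2L). \tag{2.3}$$

## 3 The Cost of an Unknown Sufficient Statistic

For a class $\mathcal P$ define the minimax error

$$R(\mathcal P):=\inf_{\hat\tau}\sup_{P\in\mathcal P}\big(\mathbb E_P(\hat\tau-\tau^*)^2\big)^{1/2}.$$

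The lower bounds in this section are proved in Appendix A and the upper bounds in Appendix B.

### 3.1 Dimension, Cluster Size and the Rate

Define

$$J^*:=\min\Big\{(rM)^{1/(2\alpha+2)},\ M^{1/(2\alpha+1)}\Big\}. \tag{3.1}$$

Checking the two cases shows that

$$(J^*)^{2\alpha+2}=\min(r,J^*)\,M. \tag{3.2}$$

**Theorem 1.** (Minimax rate) *Let $\alpha>1/2$ and $1\le r\le\infty$. Suppose that*

$$\alpha\ge1\quad\text{or}\quad r\le M^{(2\alpha-1)/3}. \tag{3.3}$$

*Then, uniformly in $n$, $m$ and $r$,*

$$R(\mathcal P(r))^2\asymp\frac1n+\frac{J^*}{nm^2}.$$

*The lower bound does not need (3.3), and it also holds for $\tau^{\rm pop}$. For $r=1$ it holds within $\mathcal E(1)$.*

**Corollary 1.** (Unknown statistic of fixed dimension) *If $s>K/2$, then, with constants that also depend on $d$,*

$$R(\mathcal E(d))\asymp n^{-1/2}+(nm^2)^{-(2s+K)/(4s+4K)}.$$

This follows from Theorem 1 and Lemma 1. For fixed $r$, condition (3.3) can fail only when $M$ is bounded, and then the upper bound is trivial.

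COMMENT 2: Under (3.3), error of order $n^{-1/2}$ is attainable exactly when $J^*\lesssim m^2$, that is, when

$$m\gtrsim\min\big\{(rn)^{1/(4\alpha+2)},\ n^{1/(4\alpha)}\big\}. \tag{3.4}$$

In particular it is not attainable with bounded clusters. For $\alpha\ge1$, a bound on the dimension stops helping once $r$ reaches $M^{1/(2\alpha+1)}$. □

### 3.2 Design-Based Estimators

Call an estimator *linear* if

$$\hat\tau=\omega_0+\sum_i\omega_iY_i,$$

where $\omega_0$ and the $\omega_i$ are arbitrary functions of the covariates, treatments and cluster labels of the whole sample. This class includes fixed effect regression, matching, and propensity or balancing weights. It also includes the doubly robust estimator of Arkhangelsky and Imbens whenever its outcome regression is a linear smoother. In each case the statistic may first be learned from the design by any method.

Let $R_{\rm lin}$ be the minimax error among linear estimators.

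**Theorem 2.** (Linear estimators gain nothing) *For every $s>0$, uniformly in $n$ and $m$,*

$$R_{\rm lin}(\mathcal E(1))\asymp R_{\rm lin}(\mathcal P(\infty))\asymp n^{-1/2}+(nm^2)^{-s/(2s+K)}.$$

*The lower bound also holds for $\tau^{\rm pop}$.*

COMMENT 3: Arkhangelsky and Imbens [2018, Section 3.2, Comment 2] note that the outcomes may carry information about $U$ that their method leaves unused. For $s>K/2$ and fixed $m$, Corollary 1 and Theorem 2 show that keeping this information out of the weights costs a power of $n$ once the statistic is unknown. □

### 3.3 An Example

The following example motivates the exponent. Divide the covariate space into $J$ cubes. In cube $j$ of cluster $c$, let the propensity score differ from $1/2$ by about $J^{-\alpha}a_c\sigma_j$. Here $a_c=\pm1$ is a cluster effect, and the signs $\sigma_j$ describe an unknown one-dimensional statistic. For large $J$ these signs cannot be recovered from the design.

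The perturbation causes bias only if the outcomes also vary across clusters along the direction $\sigma$. Bounded outcomes can have between-cluster variance above $1/J$ in at most $O(J)$ orthogonal directions. We can afford to find all those directions and adjust for them. If $\sigma$ is not among them, the bias is $O(J^{-\alpha-1/2})$ rather than $J^{-\alpha}$.

In the least favorable population the outcomes have variance of order $1/J$ in each of $J$ directions, so that they say nothing about $\sigma$.

## 4 Estimating Average Treatment Effects

Split each cluster into two halves of $m_0=\lfloor m/2\rfloor$ units. For half $h$ of cluster $c$ and a pair $(Z,w)$, define

$$\hat q_c^{\,h}:=\frac1{m_0}\sum_{i\in\text{half }h}Z_i\,\phi(X_i),\qquad \hat f_c^{\,h}:=\frac1{m_0}\sum_{i\in\text{half }h}\mathbf 1\{W_i=w\}\,\phi(X_i).$$

Given an orthogonal projection $\Pi$ of finite rank, put $T_c:=\langle\hat q_c^{\,1},\Pi\hat f_c^{\,2}\rangle$ and $\hat\theta:=n^{-1}\sum_cT_c$. Doing this for the three pairs in (2.3) gives $T_{1c},T_{2c},T_{3c}$ and

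$$\hat\tau:=\frac{\hat\theta_1-\hat\theta_2}{\hat D},\qquad \hat D:=\max\{\hat\theta_3,\,1/(4L)\}. \tag{4.1}$$

The range of $\Pi$ is the set of functions whose cluster averages enter the adjustment. It takes the place of the sufficient statistic.

### 4.1 A Linear Estimator

Let $\Pi_J$ be the projection on $\phi_1,\dots,\phi_J$. With $\Pi=\Pi_J$ and $J=\lceil M^{1/(2\alpha+1)}\rceil$, the estimator (4.1) is linear and attains the rate in Theorem 2.

### 4.2 Learning the Adjustment from the Outcomes

Let $J=\lceil J^*\rceil$. For $\ell\ge1$ put $J_\ell:=2^{\ell-1}J$, and call the indices $J_\ell<j\le2J_\ell$ *band* $\ell$. A subscript $\ell$ on a function denotes its restriction to that band. Set

$$t_\ell:=2^{\gamma\ell}/J,\qquad\gamma:=\alpha+1/2 .$$

Divide the clusters into two folds, of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. For each of the three variables $Z$, proceed as follows.

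1. On one fold, let $\hat\Sigma_\ell$ be the average of the symmetric parts of $\hat q^{\,1}_{c,\ell}(\hat q^{\,2}_{c,\ell})^\top$.
2. If $t_\ell<1$, let $\hat\Pi_\ell$ project on the eigenvectors of $\hat\Sigma_\ell$ whose eigenvalues exceed $t_\ell$ in absolute value. Otherwise let $\hat\Pi_\ell=0$.
3. On the other fold, compute $T_c$ with $\Pi=\Pi_J+\sum_\ell\hat\Pi_\ell$. Then exchange the roles of the folds.

Define

$$\xi_c:=\frac1{\theta_3}\int (f_0f_1)(x,U_c)\{\tau(x,U_c)-\tau^*\}\,dx,\qquad \hat{\mathbb V}:=\frac1{n\hat D^2}\sum_c(T_{1c}-T_{2c}-\hat\tau T_{3c})^2 .$$

**Theorem 3.** (Optimality and inference) *Let $\alpha>1/2$ and suppose that (3.3) holds.*

*(i) The estimator satisfies $\sup_{\mathcal P(r)}\mathbb E(\hat\tau-\tau^*)^2\lesssim1/n+J^*/M$.*

*(ii) Along any sequence of populations in $\mathcal P(r)$ with $n\to\infty$ and $J^*/m^2\to0$,*

$$\sqrt n(\hat\tau-\tau^*)=n^{-1/2}\sum_c\xi_c+o_p(1).$$

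*If in addition $\mathbb E\xi_c^2$ is bounded away from zero, then $\sqrt n(\hat\tau-\tau^*)/\hat{\mathbb V}^{1/2}\xrightarrow{d}\mathcal N(0,1)$.*

COMMENT 4: In case (ii) the estimator is equivalent, to first order, to the one that would be used if the full distribution in every sampled cluster were known. It never estimates $S$ or a propensity score. □

## 5 Extensions

### 5.1 Rough Sufficient Statistics

With many covariates, $s\le K/2$ is the more natural case. We treat it for fixed dimension and cluster size, as in Arkhangelsky and Imbens.

**Theorem 4.** (Rough statistics) *Let $0<\alpha\le1/2$ and $\beta:=\min\{\alpha,\,2\alpha/(4\alpha+1)\}$. With constants that also depend on $d$ and $m$,*

$$n^{-\beta}\lesssim R(\mathcal E(d))\lesssim n^{-\beta}(\log n)^{3/2}.$$

COMMENT 5: For fixed $d$ and $m$, the optimal exponent is therefore

$$\min\Big\{\alpha,\ \frac{2\alpha}{4\alpha+1},\ \frac{2\alpha+1}{4\alpha+4}\Big\}$$

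for every $\alpha>0$. It changes form at $s=K/4$ and at $s=K/2$. It is always strictly above the exponent $\alpha/(2\alpha+1)$ of linear estimators and strictly below $1/2$. □

### 5.2 The Population Average Effect

Let $R^{\rm pop}$ denote the minimax error for $\tau^{\rm pop}$.

**Theorem 5.** (Population average effect) *If $\alpha>2$, then, uniformly in $n$, $m$ and $1\le r\le\infty$,*

$$R^{\rm pop}(\mathcal P(r))\lesssim(1/n+J^*/M)^{1/2}+m^{-(2\alpha+1)}.$$

*Consequently, $R^{\rm pop}(\mathcal P(r))=O(n^{-1/2})$ along a sequence of values of $(n,m,r)$ if and only if $J^*=O(m^2)$.*

The threshold is again (3.4). For $s>2K$ and an unknown exponential family of fixed dimension, clusters of size $n^{K/(4s+2K)}$ are thus necessary and sufficient.

## 6 Conclusion

Under our assumptions an unknown sufficient statistic helps, but it does not give uniform root-$n$ estimation with bounded clusters. Design-based weights cannot capture the help it does give. The rate-optimal procedure adjusts for the directions in which outcomes differ across clusters.

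Several limits should be kept in mind. The results are worst-case statements, and faster rates may hold when outcomes are smooth or the statistic is easy to detect. The tuning uses $s$ and $r$. The dependence on dimension is sharp in $r$, but not in the number $d$ of exponential family parameters when $d$ grows. Finally, we have not determined the rate for all $r$ when $K/2<s<K$, or for growing clusters when $s\le K/2$.

## A Preliminaries and lower bounds

### A.1 Proof of Lemma 1

For (i), take the singular value expansion of $f_w(\cdot,U)$ in the Hilbert norm $\|\cdot\|_s$. It has at most $r$ terms, with $\mathbb EA_k^2=1$ and $\sum_k\|g_k\|_s^2=\mathbb E\|f_w\|_s^2\le L^2$. The Cauchy–Schwarz inequality gives the claim.

For (ii), expand the exponential over multi-indices $\nu$, with

$$A_\nu=e^{\eta_0-L}(\eta/L)^\nu,\qquad g_\nu=e^LL^{|\nu|}hS^\nu/\nu!\,.$$

Then $|A_\nu|\le1$. For $s>0$ we have $\|gg'\|_s\lesssim\|g\|_\infty\|g'\|_s+\|g'\|_\infty\|g\|_s$ (Runst and Sickel [1996, Chapter 4]). Hence $\|hS^\nu\|_s\le C^{|\nu|+1}$ and $\sum_\nu\|g_\nu\|_s\le Ce^{L+CLd}$. □

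### A.2 A family of designs

Write $V=2W-1$. In all the constructions $X$ is uniform and independent of $U$. We specify the law of $(V,Y)$ given $(X,U)$. Any such law is consistent with unconfoundedness: draw $Y(w)$ from the conditional law of $Y$ given $(W=w,X,U)$, independently of $W$.

Let $J$ be a power of $2^K$. Partition $[0,1]^K$ into $J$ congruent cubes, and let $j(x)$ be the cube containing $x$. Fix a nonzero smooth function $\Psi$ with values in $[0,1]$ and compact support in $(0,1)^K$. Let $\psi_j$ be its rescaled copy on cube $j$, and put $\psi=\sum_j\psi_j$. The integral $\int\psi$ is a positive constant.

The supports of the $\psi_j$ are disjoint. Computing the Sobolev norms of orders $0$ and $\lceil s\rceil$ and interpolating therefore gives

$$\Big\|\sum_j\epsilon_j\psi_j\Big\|_s\lesssim\|\Psi\|_{C^{\lceil s\rceil}}\,J^\alpha\Big(J^{-1}\sum_j\epsilon_j^2\Big)^{1/2}. \tag{A.1}$$

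The same bound holds for any other smooth profile with this support.

Group the cubes into $r'$ blocks of $B=J/r'$ cubes each, and let $k(x)$ be the block containing $x$. Put $\delta=c_0J^{-\alpha}$, where $c_0\le1/4$ is a small constant. Given fixed signs $\sigma\in\{\pm1\}^J$ and cluster-level signs $a\in\{\pm1\}^{r'}$, consider the design

$$\mathbb E[V\mid X=x,U]=\delta\,\psi(x)\,a_{k(x)}\sigma_{j(x)}. \tag{A.2}$$

For small $c_0$, (A.1) shows that Assumption 2.3 holds. The term multiplying $a_k$ in $f_w$ has norm $\lesssim c_0/\sqrt{r'}$, so Assumption 2.5 holds for every $r\ge r'$. Moreover,

$$f_w=\tfrac12(1-\delta^2\psi^2)^{1/2}\exp\{a_{k(x)}(2w-1)\sigma_{j(x)}\operatorname{artanh}(\delta\psi)\}.$$

Applying (A.1) to the profiles $\operatorname{artanh}(\delta\Psi)$ and $(1-\delta^2\Psi^2)^{1/2}-1$ shows that Assumption 2.4 holds with $d=r'$. Note that $f_0f_1=(1-\delta^2\psi^2)/4$.

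We use two standard facts.

*Testing bound.* Suppose the estimand is zero under one population and has absolute value at least $\Delta$ under every member of a family. Suppose also that a mixture of the sample laws in the family has $\chi^2$-divergence at most one from the null sample law. Then the total variation distance is at most $1/2$, and the minimax error is at least $\Delta/4$.

*Moment bound.* If $H$ is a sum of $B$ independent uniform signs and $0\le tB<1$, then

$$\mathbb Ee^{tH^2/2}\le(1-tB)^{-1/2}. \tag{A.3}$$

As a first application, take $f_w=1/2$, $Y(0)=0$ and $Y(1)=U\in\{\pm1\}$, with $\mathbb EU$ equal to either $0$ or $1/(2\sqrt n)$. The testing bound gives a lower bound of order $n^{-1/2}$, for both estimands and in every class we consider.

### A.3 Proof of the lower bound in Theorem 1

By the last paragraph we may assume $J^*\ge m^2$. Choose $J\in[J^*,2^KJ^*)$, and let $r'$ be the largest power of two not exceeding $\min(r,J^*)$. Put $\rho=B^{-1/2}$ and $\zeta=m/J$. From (3.2) and $\alpha>1/2$,

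$$\delta^2\le\frac1J\le\rho^2,\qquad \zeta^2\le\frac1J,\qquad \frac{M\delta^2\rho^2}{J}\asymp c_0^2 . \tag{A.4}$$

In this proof the implicit constants do not depend on $c_0$.

**Step 1: the populations.** Let $U=(a,b)$, where $b$ is uniform on $\{\pm1\}^J$. Given $b$, the signs $a_k$ are independent, with

$$\mathbb E[a_k\mid b]=\sin\Big(\rho\sum_{j\in\text{block }k}\sigma_jb_j\Big).$$

Put $\rho_1=\sin\rho\,\cos^{B-1}\rho\in[\rho/3,\rho]$ and $\kappa=\frac23\delta\rho_1$. For a unit in cube $j$ and block $k$, first draw $Y\in\{\pm1\}$ with mean $b_j/2$. Then draw $V\in\{\pm1\}$ with mean

$$g=\psi(X)\{\delta a_k\sigma_j-\kappa(Y-b_j/2)\}.$$

We have $|g|\le2\delta$, and averaging over $Y$ gives (A.2). A direct calculation yields

$$\mathbb E[Y\mid V=v,X,U]=\frac{b_j}2-\frac{3\kappa\psi v/4}{1+v\delta\psi a_k\sigma_j},\qquad \tau(x,u)=-\frac{\delta\rho_1\psi(x)}{1-\delta^2\psi(x)^2}.$$

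Thus $|\tau^*|$ and $|\tau^{\rm pop}|$ are both $\gtrsim\delta\rho\asymp c_0(J^*/M)^{1/2}$.

Let $P_\sigma$ be the law of the data from one cluster. Let $Q$ be the law obtained by setting $g=0$, under which the effect is zero. It remains to show that the uniform mixture of the $P_\sigma^n$ is close to $Q^n$.

From now on $X,Y,V$ denote the vectors of data from one cluster. The law of $(X,Y)$ is the same under $Q$ and under every $P_\sigma$. Under $Q$ the $V_i$ are independent uniform signs, independent of $(X,Y)$. The likelihood ratio is therefore

$$\Lambda_\sigma=\sum_{A\subset\{1,\dots,m\}}G_A\prod_{i\in A}V_i,\qquad G_A:=\mathbb E_\sigma\Big[\prod_{i\in A}g_i\,\Big|\,X,Y\Big], \tag{A.5}$$

and its terms are orthogonal in $L^2(Q)$. Write $\Lambda$ for $\Lambda_\sigma$ at $\sigma=(1,\dots,1)$.

**Step 2: approximating $\Lambda$.** Write $j_i$, $k_i$ and $\psi^{(i)}$ for $j(X_i)$, $k(X_i)$ and $\psi(X_i)$. Let $\bar b_j=\mathbb E[b_j\mid X,Y]$ and $\bar a_k=\mathbb E[a_k\mid X,Y]$. Define

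$$F:=\delta\rho_1\sum_iV_i\psi^{(i)}\!\!\sum_{j\in\text{block }k_i,\ j\ne j_i}\!\!\bar b_j\;+\;\delta^2\sum_{i<i'}V_iV_{i'}\psi^{(i)}\psi^{(i')}\mathbf 1\{k_i=k_{i'},\,j_i\ne j_{i'}\}.$$

We claim that

$$\|\Lambda-1-F\|_Q^2\lesssim\frac{m^2\delta^2\rho^2}{J},\qquad\|F\|_Q^2\lesssim\frac{m^2\delta^2\rho^2}{r'}. \tag{A.6}$$

Given $(X,Y)$, the $b_j$ are independent, and so are the $a_k$. Given $X$, the $\bar b_j$ are independent, have mean zero and are bounded by one. They vanish in empty cubes, and $\bar b_{j_i}=Y_i/2$ if unit $i$ is alone in its cube. These facts give $\|F\|_Q^2\le(m^2\delta^2\rho^2+m^2\delta^4)/r'$, which proves the second bound.

Expanding the sine gives

$$\bar a_k=\sum_{I\subset\text{block }k,\ |I|\text{ odd}}(-1)^{(|I|-1)/2}\sin^{|I|}\!\rho\,\cos^{B-|I|}\!\rho\prod_{j\in I}\bar b_j,$$

and the monomials are orthogonal given $X$. Let $N_k$ be the number of units in block $k$. The squared coefficients of the sets containing a given cube sum to at most $\rho^2$. Hence

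$$\mathbb E[\bar a_k^2\mid X]\le\rho^2N_k,\qquad \mathbb E\Big[\Big(\bar a_k-\rho_1\!\!\sum_{j\in\text{block }k}\!\!\bar b_j\Big)^2\,\Big|\,X\Big]\le\sum_{l\ge3}\binom{N_k}{l}\rho^{2l}. \tag{A.7}$$

The variable $N_{k_i}-1$ is binomial with parameters $(m-1,1/r')$, and $\rho^2m/r'=\zeta$. For $k=k_i$, the expectations of the two bounds in (A.7) are therefore at most $\rho^2+\zeta$ and $C(\zeta^3+\rho^2\zeta^2)\lesssim\rho^2\zeta$. We now bound the terms of $\Lambda-1-F$ according to the size of $A$, using (A.4) throughout.

*Size one.* The coefficient of $V_i$ is

$$\delta\psi^{(i)}\Big(\bar a_{k_i}-\rho_1\!\!\sum_{j\in\text{block }k_i}\!\!\bar b_j\Big)+\psi^{(i)}\big\{\delta\rho_1\bar b_{j_i}-\kappa(Y_i-\bar b_{j_i}/2)\big\}.$$

By the choice of $\kappa$, the expression in braces vanishes if unit $i$ is alone in its cube. Otherwise, which has probability at most $\zeta$, it is $O(\delta\rho)$. The total contribution is $\lesssim m\delta^2\rho^2\zeta=m^2\delta^2\rho^2/J$.

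*Size two.* Since $g_i=\delta\psi^{(i)}a_{k_i}+O(\delta\rho)$, the coefficient of $V_iV_{i'}$ is bounded in absolute value by

$$C\delta^2\rho+\delta^2\mathbf 1\{j_i=j_{i'}\}+\delta^2|\bar a_{k_i}\bar a_{k_{i'}}|\,\mathbf 1\{k_i\ne k_{i'}\}.$$

Distinct blocks are independent given $X$, and multinomial counts are negatively correlated. The second moment is thus $\lesssim\delta^4\{\rho^2+1/J+(\rho^2+\zeta)^2\}\lesssim\delta^4\rho^2$. The total is $\lesssim m^2\delta^2\rho^2/J$.

*Size three.* Some block contains an odd number of the three units. Hence $|G_A|\lesssim\delta^3(\rho+\max_{i\in A}|\bar a_{k_i}|)$. The total is

$$\lesssim m^3\delta^6(\rho^2+\zeta)\le\frac{m^2\delta^2}{J}(\zeta\rho^2+\zeta^2)\lesssim\frac{m^2\delta^2\rho^2}{J}.$$

*Size four or more.* The total is at most $\sum_{l\ge4}(4m\delta^2)^l/l!\lesssim m^4\delta^8\le m^2\delta^2\zeta^2/J\le m^2\delta^2\rho^2/J$.

This proves (A.6).

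**Step 3: symmetry.** Let $\mathsf T_\sigma$ multiply each pair $(Y_i,V_i)$ by $\sigma_{j_i}$. Substituting $\sigma_jb_j$ for $b_j$ shows that $\mathsf T_\sigma$ preserves $Q$ and that $\Lambda_\sigma=\Lambda\circ\mathsf T_\sigma$.

Decompose $\Lambda=\sum_{I\subset\{1,\dots,J\}}\Lambda^I$ along the characters of $\{\pm1\}^J$, so that $\Lambda^I\circ\mathsf T_\sigma=\Lambda^I\prod_{j\in I}\sigma_j$. The components are orthogonal, and hence

$$\mathbb E_Q\Lambda_\sigma\Lambda_{\sigma'}=\sum_I\|\Lambda^I\|_Q^2\prod_{j\in I}\sigma_j\sigma_j'.$$

Call $I$ a *pair* if it consists of two cubes in the same block. Permuting the blocks, or the cubes within a block, preserves $\Lambda$ and $Q$. So $\|\Lambda^I\|_Q^2$ has a common value $\lambda$ over all pairs. We set $\lambda=0$ if $B=1$.

There are $r'B(B-1)/2$ pairs, and their total weight is at most $\|\Lambda-1\|_Q^2$. By (A.6), $\lambda\lesssim m^2\delta^2\rho^2/J^2$.

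The function $F$ has components only along pairs. By orthogonality,

$$\varepsilon:=\sum_{I\text{ not a pair}}\|\Lambda^I\|_Q^2-1\le\|\Lambda-1-F\|_Q^2\lesssim m^2\delta^2\rho^2/J .$$

With $H_k=\sum_{j\in\text{block }k}\sigma_j\sigma_j'$, we obtain

$$0\le\mathbb E_Q\Lambda_\sigma\Lambda_{\sigma'}\le\exp\Big(\varepsilon+\frac\lambda2\sum_kH_k^2\Big).$$

By (A.4), both $n\varepsilon$ and $n\lambda J$ are $\lesssim c_0^2$. Raise the last display to the power $n$, average over independent uniform $\sigma,\sigma'$, and apply (A.3). This gives

$$1+\chi^2\le e^{n\varepsilon}(1-n\lambda B)^{-r'/2}\le e^{n\varepsilon+n\lambda J}\le2$$

for small $c_0$. The testing bound completes the proof. □

### A.4 Proof of the lower bound in Theorem 2

Use (A.2) with $r'=1$ and with $U=a$ a uniform sign. Take $M^{1/(2\alpha+1)}\le J<2^KM^{1/(2\alpha+1)}$, so that $M\delta^2/J\le1$. Give $\sigma$ the uniform prior. Here $i$ ranges over the whole sample. Put $v_i=a_{C_i}\sigma_{j(X_i)}$ and $\delta_i=\delta\psi(X_i)$.

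For $\varsigma=\pm1$, let $Y_i\in\{\pm1\}$ have conditional mean $\varsigma(v_i-\delta_iV_i)/4$. Its conditional variance is at least $3/4$, and $\tau(x,u)=-\varsigma\delta\psi(x)/2$. Each of the two estimands therefore has the form $-\varsigma\Delta$, where $\Delta\asymp\delta$ does not depend on $\sigma$.

Let $\mathcal D$ denote the design data, whose law does not depend on $\varsigma$. Put $h_i=\mathbb E[v_i-\delta_iV_i\mid\mathcal D]/4$. Condition on $\mathcal D$ and average over $\varsigma$. The Bayes risk of any linear estimator is then at least

$$\mathbb E\Big[(\omega^\top h+\Delta)^2+\tfrac34\|\omega\|^2\Big]\ge\mathbb E\frac{\Delta^2}{1+\frac43\|h\|^2}\ge\frac{\Delta^2}{1+\frac43\mathbb E\|h\|^2}. \tag{A.8}$$

It suffices to show that $\mathbb E\|h\|^2\le1$.

Let $z_i$ be the posterior mean of $v_i$ given all the design data except $V_i$. By Bayes' rule, $\mathbb E[v_i\mid\mathcal D]=(z_i+\delta_iV_i)/(1+z_i\delta_iV_i)$. It follows that $|h_i|\le|z_i|/2$.

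We bound $\mathbb Ez_i^2$ by the argument of Abbe and Boix-Adserà [2020] and Polyanskiy and Wu [2020]. Fix the covariates. For one unit $e\ne i$ at a time, replace $V_e$ by an observation that reveals $v_e$ with probability $\delta^2$ and reveals nothing otherwise.

To see the effect of one replacement, condition on all the other current observations, and let $\bar v$ be the conditional mean of $v_e$. Observing $V_e$ raises the expected squared posterior mean of $v_i$ by

$$\frac{\operatorname{Cov}(v_i,V_e)^2}{\operatorname{Var}(V_e)}=\frac{\delta_e^2\operatorname{Cov}(v_i,v_e)^2}{1-\delta_e^2\bar v^2}\le\delta^2\,\frac{\operatorname{Cov}(v_i,v_e)^2}{1-\bar v^2},$$

with $0/0=0$. The right side is the gain from the replacement observation. So no replacement lowers the expected squared posterior mean.

After all the replacements, view each revealed unit as an edge between its cluster and its cube. Unless $C_i$ and $j(X_i)$ are connected, the posterior mean of $v_i$ is zero, because we may reverse all the signs in the component of $C_i$.

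A self-avoiding path with $2l+1$ edges uses one unit of cluster $C_i$ and an ordered pair of units from each of $l$ other clusters. It also requires $l+1$ independent coincidences of cubes. Averaging over the covariates,

$$\mathbb Ez_i^2\le\sum_{l\ge0}mM^lJ^{-(l+1)}\delta^{2(2l+1)}\le\frac{2m\delta^2}{J}.$$

Hence $\mathbb E\|h\|^2\le M\delta^2/(2J)\le1/2$. By (A.8), the error is $\gtrsim\delta\asymp M^{-\alpha/(2\alpha+1)}$. □

### A.5 Proof of the lower bound in Theorem 4

Let $r'=1$, let $U=a$ be a uniform sign, and take $M^{1/(4\alpha+1)}\le J\le2^KM$. Put $\rho=c_0(J/M)^{1/4}$, so that $\delta\le\rho$. Give $(v,y)\in\{\pm1\}^2$ the conditional probability

$$\tfrac14\{1+a\sigma_{j(x)}(\rho y+\delta\psi(x)v)\}.$$

Then (A.2) holds and $\tau(x,u)=-2\rho\delta\psi/(1-\delta^2\psi^2)$. Under the null, $V$ and $Y$ are independent uniform signs.

Put $\lambda=\rho^2+\delta^2\int\psi^2\le2\rho^2$ and $H=\sum_j\sigma_j\sigma_j'$. The inner product of two one-cluster likelihood ratios is

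$$\tfrac12\{(1+\lambda H/J)^m+(1-\lambda H/J)^m\}\le\exp\{m^2\lambda^2H^2/(2J^2)\}.$$

By (A.3), $1+\chi^2\le(1-M\lambda^2/J)^{-1/2}\le(1-4c_0^4)^{-1/2}\le2$. The minimax error is therefore $\gtrsim\rho\delta$. Taking $J\asymp M^{1/(4\alpha+1)}$ gives $M^{-2\alpha/(4\alpha+1)}$, and taking $J\asymp M$ gives $M^{-\alpha}$. □

## B Upper bounds

### B.1 Moment bounds and the linear estimator

Fix a pair $(Z,w)$ with $Z$ bounded. Write $q$ and $f$ for $q_Z(\cdot,U)$ and $f_w(\cdot,U)$. Both have bounded $L^2$ norm. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.

Given $U$, the two halves are independent, and $\hat q^{\,h}$ and $\hat f^{\,h}$ are unbiased for $q$ and $f$. The density of $X$ is at most $2L$, so on any finite set of coordinates their covariance matrices are at most $(C/m)I$. For any finite matrix $A$ that is fixed given $U$, this yields

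$$\operatorname{Var}\big(\langle\hat q^{\,1},A\hat f^{\,2}\rangle\mid U\big)\lesssim\frac{\|A\|^2}{m}+\frac{\|A\|_F^2}{m^2}. \tag{B.1}$$

If the range of $\Pi$ contains that of $\Pi_J$, then

$$|\langle q,(I-\Pi)f\rangle|\lesssim J^{-\alpha}. \tag{B.2}$$

Finally, (2.3) and (4.1) imply

$$|\hat\tau-\tau^*|\lesssim\sum_{k=1}^3|\hat\theta_k-\theta_k|. \tag{B.3}$$

For $\Pi=\Pi_J$, these bounds give mean squared error $\lesssim J^{-2\alpha}+1/n+J/M$. The choice of $J$ in Section 4.1 proves the upper bound in Theorem 2. □

### B.2 The learned projection

Let $\Sigma_\ell=\mathbb E[q_\ell q_\ell^\top]$ and $\Xi_\ell=\hat\Sigma_\ell-\Sigma_\ell$. Then $\operatorname{tr}\Sigma_\ell\lesssim1$ and $\mathbb E\Xi_\ell=0$. We also have $\mathbb E[\|\hat q_\ell^{\,h}\|^2\mid U]\lesssim1+J_\ell/m$. Conditional independence of the halves then gives, for each nonrandom $z$,

$$\mathbb E\|\Xi_\ell\|_F^2\lesssim\frac1n\Big(1+\frac{J_\ell}m\Big)^2,\qquad \mathbb E\|\Xi_\ell z\|^2\lesssim\frac1n\Big(1+\frac{J_\ell}m\Big)\Big(z^\top\Sigma_\ell z+\frac{\|z\|^2}m\Big). \tag{B.4}$$

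**Lemma B1.** (Rank and residual) *Suppose $t_\ell<1$.*

*(i) $\operatorname{rank}\hat\Pi_\ell\le2\operatorname{tr}\Sigma_\ell/t_\ell+4\|\Xi_\ell\|_F^2/t_\ell^2$. The second term can be dropped if $\|\Xi_\ell\|\le t_\ell/2$.*

*(ii) Let $y=\mathbb E[A(U)q_\ell]$ with $\mathbb EA^2\le1$. There is a nonrandom $z$, with $z^\top\Sigma_\ell z\le1$ and $\|z\|^2\le1/t_\ell$, such that*

$$\|(I-\hat\Pi_\ell)y\|\le2\sqrt{t_\ell}+\|\Xi_\ell z\|.$$

*Proof.* We drop the index $\ell$. Each retained unit eigenvector $v$ satisfies $v^\top\Sigma v>t/2$ or $|v^\top\Xi v|>t/2$. These vectors are orthonormal, which gives (i).

For (ii), take $z=(\Sigma+tI)^{-1}y$. By Cauchy–Schwarz,

$$z^\top(\Sigma+tI)z=\langle y,z\rangle\le(z^\top\Sigma z)^{1/2},$$

so $z^\top(\Sigma+tI)z\le1$. Now write $y=(\hat\Sigma+tI)z-\Xi z$ and use $\|(I-\hat\Pi)\hat\Sigma\|\le t$. □

Given the training fold, the bias of $T_c$ is $-\mathcal B$, where $\mathcal B=\mathbb E_U\langle q,(I-\Pi)f\rangle$. Put $y_{k\ell}=\mathbb E[A_kq_\ell]$. Assumption 2.5 gives

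$$|\mathcal B|\le\sum_k\|g_k\|_s\sum_{\ell\ge1}J_\ell^{-\alpha}\,\|(I-\hat\Pi_\ell)y_{k\ell}\|. \tag{B.5}$$

**Proposition B1.** *Let $\alpha>1/2$, suppose that (3.3) holds, and put $T_c^\circ=\langle q(\cdot,U_c),f(\cdot,U_c)\rangle$. Uniformly over $\mathcal P(r)$, the construction of Section 4.2 satisfies*

$$\mathbb E(T_c-T_c^\circ)^2\lesssim\frac1m+\frac J{m^2}+\frac1J,$$

$$\mathbb E\Big(\hat\theta-\frac1n\sum_cT_c^\circ\Big)^2\lesssim\frac JM+\frac1n\Big(\frac1m+\frac1J+J^{1-2\alpha}\Big).$$

*Proof.* Condition (3.3) implies $(J^*)^3\le M$, so $J^3\le8M$. Note also that $1<\gamma<2\alpha$. By Lemma B1(i) and (B.4),

$$\mathbb E\operatorname{rank}\Pi\lesssim J+\sum_{\ell\ge1}\Big\{J2^{-\gamma\ell}+\Big(\frac{J^2}n+\frac{J^4}M\Big)2^{(2-2\gamma)\ell}\Big\}\lesssim J+\frac{m^2}J .$$

The first claim now follows from (B.1) and (B.2).

By Lemma B1(ii) and (B.4),

$$\mathbb E\|(I-\hat\Pi_\ell)y_{k\ell}\|^2\lesssim t_\ell+\frac1n\Big(1+\frac{2^\ell J}m\Big)\Big(1+\frac Jm\Big)\lesssim t_\ell+2^\ell\Big(\frac1n+\frac{J^2}M\Big)\lesssim2^{\gamma\ell}\Big(\frac1J+\frac1n\Big).$$

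The final bound also holds when $t_\ell\ge1$, because $\|y_{k\ell}\|\lesssim1$.

Suppose $r\le J^*$. Apply Minkowski's inequality to (B.5). The sum over $\ell$ converges because $\gamma<2\alpha$. Using (3.2),

$$\mathbb E\mathcal B^2\lesssim rJ^{-2\alpha}\Big(\frac1J+\frac1n\Big)\le\frac JM+\frac{J^{1-2\alpha}}n .$$

If $r>J^*$, then (B.2) and (3.2) give $\mathcal B^2\lesssim J^{-2\alpha}\le J/M$.

Given the training fold, the differences $T_c-T_c^\circ$ in the other fold are independent with mean $-\mathcal B$. The mean square of their average is therefore $\lesssim\mathbb E\mathcal B^2+n^{-1}\mathbb E(T_c-T_c^\circ)^2$. Combining the two folds proves the second claim. □

**Proof of Theorem 3 and of the upper bound in Theorem 1.** The $T_c^\circ$ are independent and bounded, with mean $\theta(Z,w)$. Proposition B1 and (B.3) therefore give part (i), and with it the upper bound in Theorem 1.

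In part (ii), both $m$ and $J$ diverge. Proposition B1 gives, for $k=1,2,3$,

$$\hat\theta_k=\frac1n\sum_cT_{kc}^\circ+o_p(n^{-1/2}),\qquad\frac1n\sum_c(T_{kc}-T_{kc}^\circ)^2=o_p(1).$$

By (2.3), $\hat D=\hat\theta_3$ with probability tending to one. Since $\xi_c=(T_{1c}^\circ-T_{2c}^\circ-\tau^*T_{3c}^\circ)/\theta_3$, the expansion follows, and so does $\hat{\mathbb V}=\mathbb E\xi_c^2+o_p(1)$. The $\xi_c$ are bounded and centered, so Lyapunov's theorem applies. □

### B.3 Proof of the upper bound in Theorem 4

By Lemma 1 we may work in $\mathcal P(r)$ with $r$ fixed. Use the construction of Section 4.2 with $J=\lceil n^{1/(4\alpha+1)}\rceil$ and $t_\ell=(J_\ell/n)^{1/2}\log n$.

We apply the matrix Bernstein inequality (Tropp [2012]). It concerns $n'$ independent, centered, symmetric $p\times p$ matrices $A_c$ with $\|A_c\|\le\bar a$ and $\|\mathbb EA_c^2\|\le v$. It states that the norm of their average exceeds $t$ with probability at most $2p\exp\{-n't^2/(2v+2\bar at/3)\}$.

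For $\Xi_\ell$ we have $\bar a\lesssim J_\ell$ by (2.1), and $v\lesssim J_\ell$ by the calculation behind (B.4). Hence, outside an event of probability $\lesssim ne^{-c\log^2n}$, we have $\|\Xi_\ell\|\le t_\ell/2$ in every band with $t_\ell<1$. The exceptional event is negligible, because $\operatorname{rank}\Pi\lesssim n$ and $|\mathcal B|\lesssim1$ always hold.

On the good event, Lemma B1(i) gives $\operatorname{rank}\Pi\lesssim J+(n/J)^{1/2}\lesssim J$, since $\alpha\le1/2$. The conditional standard deviation of each fold average is thus $\lesssim(J/n)^{1/2}\lesssim n^{-\beta}$. Lemma B1(ii) and (B.5) give

$$|\mathcal B|\lesssim(\log n)^{1/2}\sum_{\ell\ge1}J_\ell^{-\alpha}\min\{1,(J_\ell/n)^{1/4}\}.$$

There are $O(\log n)$ terms with $J_\ell\le n$. They are monotone in $\ell$, so each is $\lesssim\max\{n^{-2\alpha/(4\alpha+1)},n^{-\alpha}\}=n^{-\beta}$. The remaining terms sum to $O(n^{-\alpha})$. Now apply (B.3). □

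### B.4 Proof of Theorem 5

The bound is trivial for bounded $m$, so we assume that $m$ is large. Fix $w$, put $Z=Y\mathbf 1\{W=w\}$ and $q=q_Z$, and now write $f=(f_0,f_1)$. Let $H$ be a smooth, compactly supported function on $\mathbb R^2$ that equals $(z_0+z_1)/z_w$ on $[1/L,L]^2$. Then

$$\mathbb EY(w)=\mathbb E\int q\,H(f).$$

**Step 1: expansion.** Since $\alpha>2$, we can choose $\nu\in(0,1)$ such that $(1-\nu)(3\alpha-1/2)$ and $\alpha(5/2-\nu)$ both exceed $2\alpha+1$. Put

$$J'=\lceil m^{1-\nu}\rceil,\qquad J''=\lceil m^{3/2}\rceil,\qquad\tilde f=\Pi_{J'}f,\qquad\Delta=(\Pi_{J''}-\Pi_{J'})f .$$

Applying (2.1) on dyadic bands shows that $\|f-\tilde f\|_\infty$ and $\|\Delta\|_\infty$ are $\lesssim(J')^{1/2-\alpha}$.

Define $G_0(z)=H(z)-\nabla H(z)^\top z$, $G_1=\nabla H$ and $G_2=\nabla^2H/2$. Taylor's theorem and Cauchy–Schwarz give

$$\int\big|H(f)-G_0(\tilde f)-G_1(\tilde f)^\top f-\Delta^\top G_2(\tilde f)\Delta\big|\lesssim(J')^{1/2-3\alpha}+(J'J'')^{-\alpha}\lesssim m^{-(2\alpha+1)}. \tag{B.6}$$

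**Step 2: the coefficients.** Let $G$ be any entry of $G_0$, $G_1$ or $G_2$. We estimate $G(\tilde f(x))$ by a Taylor correction with independent subsamples. This is a familiar device; compare Bonhomme et al. [2024].

Fix an integer $p\ge2$ with $\nu p/2\ge2\alpha+1$. Divide the first half of the cluster into $p$ groups of comparable size. Let $\check f^0,\dots,\check f^{p-1}$ be the unbiased projection estimates of $\tilde f(x)$ from these groups. By (2.1), their summands have magnitude and variance $\lesssim J'$. Rosenthal's inequality gives

$$\mathbb E\big[|\check f^k-\tilde f(x)|^p\mid U\big]\lesssim(J'/m)^{p/2}\lesssim m^{-(2\alpha+1)}.$$

Put $e_k=(\check f^k-\check f^0)\mathbf 1\{|\check f^k-\check f^0|\le1\}$ and

$$\hat G(x):=\sum_{k=0}^{p-1}\frac1{k!}\nabla^kG(\check f^0)[e_1,\dots,e_k].$$

This function is bounded by a constant. Without the truncation, its mean given $(U,\check f^0)$ is the Taylor polynomial of $G$ around $\check f^0$, evaluated at $\tilde f(x)$. The truncation changes it by at most $C\max_k|\check f^k-\check f^0|^p$. Therefore

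$$\sup_x\big|\mathbb E[\hat G(x)\mid U]-G(\tilde f(x))\big|\lesssim m^{-(2\alpha+1)}.$$

Combining this with (B.6),

$$\mathbb EY(w)=\mathbb E\int q\hat G_0+\mathbb E\int q\,\hat G_1^\top f+\mathbb E\int q\,\Delta^\top\hat G_2\Delta+O(m^{-(2\alpha+1)}). \tag{B.7}$$

**Step 3: the three terms.** Treat the first half of the cluster as part of $U$. The remaining units are still conditionally independent with the same design. The variables $Z\hat G(X)$ are bounded and observed, and $q_{Z\hat G(X)}=q\hat G$.

The first term in (B.7) is estimated by a sample mean, with variance $\lesssim1/n$.

The second is a sum of two functionals of the form $\theta(Z\hat G(X),w')$. Proposition B1, applied to the remaining units, gives an estimator with mean squared error $\lesssim1/n+J^*/M$.

For each entry of the third term, divide the remaining units into three groups of comparable size. From two of them form unbiased projection estimates $\hat\Delta^1$ and $\hat\Delta^2$ of the relevant entries of $\Delta$. Then average $Z_i\hat G(X_i)\hat\Delta^1(X_i)\hat\Delta^2(X_i)$ over the third group. The result is unbiased.

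We bound its second moment by conditioning on everything except the third group. The conditional variance has expectation

$$\lesssim\frac1m\,\mathbb E\int(\hat\Delta^1\hat\Delta^2)^2\lesssim\frac1m\Big(1+\frac{J''}m\Big)^2\lesssim1 .$$

The conditional mean is $\langle\hat\Delta^1,A\hat\Delta^2\rangle$, where $A$ is multiplication by $q\hat G$, compressed to the first $J''$ coordinates. We have $\|A\|\lesssim1$ and $\|A\|_F^2\lesssim J''$. The calculation behind (B.1) therefore bounds the second moment of this mean by a constant. Averaging over clusters gives variance $\lesssim1/n$.

Applying this to $w=0$ and $w=1$ proves the stated bound.

Finally, suppose $J^*=O(m^2)$. By (3.2), $(J^*)^{2\alpha+2}\ge nm^2$, so $n=O(m^{4\alpha+2})$ and the bound is $O(n^{-1/2})$. Conversely, if $J^*/m^2$ is unbounded, the lower bound in Theorem 1 rules out error $O(n^{-1/2})$. □
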